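\documentclass[twocolumn,amsmath,amssymb,pre,nofootinbib]{revtex4}

\newcommand{\ket}[1]{\left| #1 \right\rangle}
\newcommand{\bra}[1]{\left\langle #1 \right|}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\mean}[1]{\left\langle #1 \right\rangle}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Proving the generalised Landauer principle without quasistatic
processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Maroney [Phys. Rev. E \textbf{79}, 031105 (2009)] showed that the mean
work needed for a logical transformation of information is at least
$\mean{\Delta E}-T\Delta S$, that every transformation can reach this
value as a limit, and that the limit is thermodynamically reversible.
We give a short, self-contained proof for finitely many logical states
of finite mean energy and entropy, evolving unitarily with an initially
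uncorrelated canonical heat bath. The lower bound follows a standard
argument. The simplification is in approaching it: the usual sequence
of quasistatic stages is replaced by one exchange of labels with a
specially chosen infinite-dimensional bath, and the heat is read off
from Bayes' rule. The operation, deterministic or not, is performed
exactly, and its excess cost is found in closed form. The apparatus
needs one unoccupied state, which an idle two-level system can supply.
\end{abstract}

\maketitle

\section{Introduction}
Landauer's principle \cite{Lan61} puts a thermodynamic price on
resetting a bit. Maroney \cite{Mar09} extended it to all logical
operations, including indeterministic ones, and to logical states of
unequal energies, entropies and temperatures. The lower bound in his
theorem has short proofs \cite{ELV10,RW14}. Most of the labour goes
into showing that every operation can approach it. Maroney uses nine
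stages of manipulating an atom in a box. Wolpert \cite{Wol15}, in the
simplest general construction known to us, uses a memory register and
four quasistatic processes, each paired with a sudden change of
Hamiltonian.

In this paper we show that one step is enough. The apparatus takes its
new state out of the heat bath and puts its old state in. We will
prove the principle in the following form.

\medskip
\noindent\textbf{Generalised Landauer's principle}
\begin{quote}
Take a logical transformation of information with finitely many
logical states, each of finite mean energy and entropy. Let
$\mean{\Delta E}$ and $\Delta S$ be the changes it prescribes in the
mean energy and Gibbs-von Neumann entropy of the apparatus. Consider
implementations by unitary evolution with an initially uncorrelated
canonical bath, of temperature $T>0$ and finite mean energy. The
apparatus may include a two-level system that starts and ends in its
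ground state.

(i) Every implementation requires mean work
\begin{equation}\label{eq:bound}
\mean{\Delta W}\geq\mean{\Delta E}-T\Delta S .
\end{equation}

(ii) For each $0<\eps<1$ there are a bath and an exact implementation
that exceed this bound by
\begin{equation}\label{eq:excess}
\eps kT\left[\ln(2/\eps)+C\right],
\end{equation}
with $C$ finite and independent of $\eps$. Equality is therefore
reached as $\eps\rightarrow0$.

(iii) Every implementation can be completed to a closed cycle whose
mean net heat is arbitrarily close to the implementation's excess over
the bound. Reaching the equality thus gives thermodynamic
reversibility.
\end{quote}

As in \cite{Mar09}, equality is meant as a limit. We will see that
neither this limit nor the provision of an unoccupied state can be
dropped in general.

We first fix the description of logical states and operations. We then
construct the process, calculate its cost, and show that no process
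beats its limiting cost. After noting other forms and special cases of
the principle, we close the cycle. The Conclusions compare the proof
with earlier ones and identify the ideas it borrows.

\section{Logical States and Operations}
\subsection{Logical Transformation of Information}
We use the framework of \cite{Mar09}. There are $M$ input logical
states $\alpha$ and $N$ output logical states $\beta$. A logical
operation is a set of transition probabilities $P(\beta|\alpha)$.
Together with an input distribution $P(\alpha)$ it forms a logical
transformation of information, and determines $P(\beta)$ and
$P(\alpha|\beta)$ through
\begin{equation}\label{eq:joint}
P(\alpha,\beta)=P(\alpha)P(\beta|\alpha)=P(\beta)P(\alpha|\beta).
\end{equation}
Logical states of probability zero are left out.

\subsection{Physical Representation of Logical States}
The apparatus has a separable Hilbert space, of finite or infinite
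dimension. The inputs are represented by density matrices
$\rho_\alpha$ with mutually orthogonal supports, and the outputs by
density matrices $\rho'_\beta$ with mutually orthogonal supports. Input
supports may overlap output supports in any way. The initial and final
statistical states are
\begin{equation}
\rho_I=\sum_\alpha P(\alpha)\rho_\alpha,\qquad
\rho_F=\sum_\beta P(\beta)\rho'_\beta .
\end{equation}
With $S[\rho]=-k\,\Tr[\rho\ln\rho]$, the logical states have finite
entropies $S_\alpha$, $S_\beta$. They have finite mean energies
$E_\alpha$, $E_\beta$ in the initial and final Hamiltonians of the
apparatus, respectively. They may be thermal at different
temperatures, or not thermal at all. We put
\begin{align}
\mean{\Delta E}&=\sum_\beta P(\beta)E_\beta
                -\sum_\alpha P(\alpha)E_\alpha,\nonumber\\
\Delta S&=S[\rho_F]-S[\rho_I].
\end{align}

\section{Thermodynamics of Logical Operations}
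\subsection{Statistical mechanical assumptions}\label{ss:assume}
\begin{enumerate}
\item The bath has an energy eigenbasis $\ket{b}$, with energies
$h(b)$. It starts uncorrelated with the apparatus, in the canonical
state $\gamma$ with eigenvalues $\gamma(b)=e^{-h(b)/kT}/Z$. The
partition function $Z$ and the mean energy are finite.

\item A process is any unitary $U$ on apparatus and bath. It implements
the transformation if, for every $\alpha$,
\begin{equation}\label{eq:implement}
\Tr_B\left[U(\rho_\alpha\otimes\gamma)U^\dagger\right]
=\sum_\beta P(\beta|\alpha)\rho'_\beta .
\end{equation}

\item The mean heat $\mean{\Delta Q}$ is the increase in the mean
energy of the bath. There is no interaction energy at the start or the
end, so $\mean{\Delta W}=\mean{\Delta E}+\mean{\Delta Q}$.

\item The apparatus may have auxiliary parts
\cite[Sec.~II\,E]{Mar09}. We use this only to ensure that $\rho_I$ has
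a null vector. If it has none, append a two-level system which is in
its ground state in every $\rho_\alpha$ and $\rho'_\beta$. This changes
neither $\mean{\Delta E}$ nor $\Delta S$.
\end{enumerate}
The excess of the mean work over the bound (\ref{eq:bound}) is then
\begin{equation}\label{eq:D}
D=\mean{\Delta Q}+T\Delta S .
\end{equation}

\subsection{Generic logical operation}\label{ss:generic}
\subsubsection{Input and output microstates}
Diagonalise the logical states, keeping only non-zero eigenvalues:
\begin{equation}
\rho_\alpha=\sum_{x\in\alpha}\lambda_x\proj{x},\qquad
\rho'_\beta=\sum_{y\in\beta}\mu_y\proj{y}.
\end{equation}
Each label $x$ belongs to one $\alpha$, and each $y$ to one $\beta$.
The $\ket{x}$ form an orthonormal set, as do the $\ket{y}$. For
$x\in\alpha$ and $y\in\beta$ define the probabilities
\begin{align}
p(x)&=P(\alpha)\lambda_x, & p(x|\beta)&=P(\alpha|\beta)\lambda_x,
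\nonumber\\
q(y)&=P(\beta)\mu_y, & q(y|\alpha)&=P(\beta|\alpha)\mu_y .
\end{align}
These distributions all have finite entropy. The $p(x)$ and $q(y)$ are
the non-zero eigenvalues of $\rho_I$ and $\rho_F$. So, for any joint
distribution of $x$ and $y$ with marginals $p$ and $q$,
\begin{equation}\label{eq:entropy}
k\mean{\ln\frac{q(y)}{p(x)}}=-\Delta S .
\end{equation}
For $x\in\alpha$ and $y\in\beta$, Equation (\ref{eq:joint}) gives
Bayes' rule in the form
\begin{equation}\label{eq:bayes}
p(x)\,q(y|\alpha)=q(y)\,p(x|\beta).
\end{equation}

\subsubsection{The heat bath}
Fix $0<\eps<1$. A basis state $\ket{b}$ of our bath is a list of $M+N$
finite sequences, which we picture as stacks of cards. Each card has a
weight, and cards of weight zero are omitted.
\begin{enumerate}
\item For each $\alpha$ there is a \emph{supply stack}, which is never
empty. Its cards bear labels $y$ and have weight
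$(1-\eps)\,q(y|\alpha)$.
\item For each $\beta$ there is a \emph{record stack}, which may be
empty. Its cards bear labels $x$. A card is either \emph{plain}, with
weight $(1-\eps)\,p(x|\beta)$, or \emph{marked}, with weight
$(\eps/2)\,p(x|\beta)$.
\end{enumerate}
A card of weight $w$ has energy $-kT\ln w$, and $h(b)$ is the total
energy of the cards in $b$. Thus $\gamma(b)$ is proportional to the
product of their weights.

The weights of the possible cards sum to $1-\eps$ for a supply stack
and to $1-\eps/2$ for a record stack. Hence
\begin{equation}
Z=\Big[\sum_{n\geq1}(1-\eps)^n\Big]^M
  \Big[\sum_{n\geq0}(1-\eps/2)^n\Big]^N<\infty .
\end{equation}
In the canonical state each stack has a geometrically distributed
height. Given the height, its cards are independent, with
probabilities proportional to their weights. The mean heights are
finite. So is the mean energy of a card, because $q(y|\alpha)$ and
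$p(x|\beta)$ have finite entropy. The bath therefore meets
Assumption~1.

We will need just one consequence of this description: \emph{the top
card of supply stack $\alpha$ is $y$ with probability $q(y|\alpha)$
and, independently, it is the only card in that stack with probability
$\eps$.}

\subsection{The transformation of information}\label{ss:move}
Let the apparatus be in microstate $x\in\alpha$, and let the top card
of supply stack $\alpha$ be $y\in\beta$. Change the apparatus to $y$,
and change the bath as follows.
\begin{enumerate}
\item If that card is not the only one in its stack, remove it, and put
a plain card $x$ on top of record stack $\beta$.
\item If it is the only one, leave it, and put a marked card $x$ on top
of record stack $\beta$.
\end{enumerate}
The new card has non-zero weight by (\ref{eq:bayes}), so this defines a
map $(x,b)\mapsto(y,c)$ for all $x$ and $b$.

The map is one-to-one. From $y$ we know $\beta$. The top card of record
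stack $\beta$ then gives $x$, and so $\alpha$. To recover $b$, remove
this card and, if it was plain, return $y$ to supply stack $\alpha$.

The rule $\ket{x,b}\mapsto\ket{y,c}$ therefore takes one orthonormal
set onto another. Both sets have infinite-dimensional orthogonal
complements. The first misses a null vector of $\rho_I$ paired with
any bath state, and the second misses all states with every record
stack empty. Matching countable orthonormal bases of the two
complements extends the rule to a unitary $U$.

The state $\rho_\alpha\otimes\gamma$ is a mixture of the product
vectors $\ket{x,b}$. It is sent to a mixture of product vectors
$\ket{y,c}$, in which $y$ has probability $q(y|\alpha)$. The apparatus
is left in
\begin{equation}
\sum_y q(y|\alpha)\proj{y}=\sum_\beta P(\beta|\alpha)\rho'_\beta ,
\end{equation}
so $U$ implements the transformation exactly.

\subsection{Thermodynamic costs}\label{ss:cost}
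\subsubsection{Individual transitions}
In case 1 the bath trades one card for another. The factors $1-\eps$
cancel, and by (\ref{eq:bayes}) its energy rises by
\begin{equation}\label{eq:plain}
kT\ln\frac{q(y|\alpha)}{p(x|\beta)}=kT\ln\frac{q(y)}{p(x)} .
\end{equation}
In case 2 it only gains a card, and its energy rises by
\begin{equation}\label{eq:marked}
kT\ln\frac{2}{\eps\,p(x|\beta)}
=kT\ln\frac{q(y)}{p(x)}+kT\ln\frac{2}{\eps\,q(y|\alpha)} .
\end{equation}

\subsubsection{Expectation values}
By (\ref{eq:entropy}), the term common to both cases has mean
$-T\Delta S$. Case 2 has probability $\eps$, independently of $x$ and
$y$. Hence
\begin{equation}
D=\eps kT\left[\ln(2/\eps)+C\right],
\end{equation}
where $C=-\mean{\ln q(y|\alpha)}$ is the finite constant
\begin{equation}
C=\sum_{\alpha,\beta}P(\alpha,\beta)
  \left[S_\beta/k-\ln P(\beta|\alpha)\right].
\end{equation}
This proves (ii).

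\subsection{Optimum physical process}\label{ss:optimum}
Now take any bath meeting Assumption 1, and any unitary $U$ that takes
the marginal state of the apparatus from $\rho_I$ to $\rho_F$. This
includes every implementation. We use the standard fluctuation
argument \cite{Pie00,Tas00}.

Complete the $\ket{y}$ to an orthonormal basis, with $q(y)=0$ for the
added vectors, and consider the probability distribution
\begin{equation}\label{eq:law}
\Pr(x,b,y,c)=p(x)\gamma(b)\left|\bra{y,c}U\ket{x,b}\right|^2 .
\end{equation}
Summing over $x$ and $b$ gives the diagonal of the final joint state.
So $x$ and $y$ have marginals $p$ and $q$, and
$\mean{h(c)-h(b)}=\mean{\Delta Q}$. The bath energies are bounded
below, as $Z$ is finite. Hence $\mean{\Delta Q}$ is finite or
$+\infty$, and in the second case there is nothing to prove.

The ratio $R=q(y)\gamma(c)/[p(x)\gamma(b)]$ satisfies
\begin{equation}
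\mean{R}=\sum_{y,c}q(y)\gamma(c)
\sum_{x,b}\left|\bra{y,c}U\ket{x,b}\right|^2\leq1,
\end{equation}
because the vectors $U\ket{x,b}$ are orthonormal. Using
(\ref{eq:entropy}) and then $\ln R\leq R-1$,
\begin{equation}\label{eq:lower}
D=-kT\mean{\ln R}\geq kT\left(1-\mean{R}\right)\geq0 .
\end{equation}
This proves (i).

We add three remarks on the scope of (ii). None is needed for its
proof.
\begin{enumerate}
\item \emph{The limit is necessary when $\Delta S\neq0$} (compare
\cite[Cor.~4]{RW14}). If $D=0$, then (\ref{eq:lower}) forces $R=1$
with probability one. Equation (\ref{eq:law}) gives
$\Pr(y,c)\leq q(y)\gamma(c)$, and equality follows as both sides sum to
one. So $\mean{\Delta Q}=0$, and then $\Delta S=0$.

\item \emph{The unoccupied state is necessary in general} (compare
\cite[Sec.~3.3]{RW14}). If $\rho_I$ has no null vector, neither has
$U(\rho_I\otimes\gamma)U^\dagger$, nor its marginal. An exact reset is
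then impossible. In \cite{Mar09} the region beyond the walls of the box
provides such states.

\item \emph{An ordinary ideal bath will serve}, given the
thermalisation assumption of \cite[Sec.~III\,A]{Mar09}. Count the
stacks as an auxiliary part of the apparatus, and let them thermalise
with the ideal bath before and after $U$, with their Hamiltonian fixed.
This takes no work, restores them to $\gamma$, and passes
$\mean{\Delta Q}$ to the ideal bath. All external control then acts on
the apparatus alone.
\end{enumerate}

\section{Generalised Landauer's principle}
The other forms of the bound given in \cite{Mar09} come from the same
argument. The heat form, $\mean{\Delta Q}\geq-T\Delta S$, is
(\ref{eq:lower}) itself. For several independent baths, replacing
$h/T$ by $\sum_i h_i/T_i$ gives
$\sum_i\mean{\Delta Q_i}/T_i\geq-\Delta S$.

For the entropy form, let $\ket{c}$ run over an eigenbasis of the final
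marginal state of the bath, and use its eigenvalues in place of
$\gamma(c)$ in $R$. Then $-k\mean{\ln R}\geq0$ reads
\begin{equation}
\Delta S+\Delta S_B\geq0,
\end{equation}
where $\Delta S_B$ is the entropy change of the bath. The information
form follows on substituting
\begin{equation}
\Delta S=\sum_\beta P(\beta)S_\beta-\sum_\alpha P(\alpha)S_\alpha
+k\,\Delta H\ln2 ,
\end{equation}
where $\Delta H$ is the change in the Shannon information of the
logical states, in bits.

\section{Models of computing}
Given a transition $\alpha\rightarrow\beta$ in our process, $x$ and $y$
have distributions $\lambda_x$ and $\mu_y$. By (\ref{eq:plain}) and
(\ref{eq:marked}), as $\eps\rightarrow0$ its mean heat tends to
\begin{equation}
\Delta Q_{\alpha,\beta}
=T(S_\alpha-S_\beta)+kT\ln\frac{P(\beta)}{P(\alpha)} .
\end{equation}
This is also the cost of Maroney's optimised process, so his special
cases carry over. If all logical states have the same energy and
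entropy (uniform computing), the limiting mean work is
$-kT\Delta H\ln2$. If they have the same energy and the same value of
$S-k\ln P$ (adiabatic equilibrium computing\footnote{The condition is
printed with $S+k\ln P$ in \cite{Mar09}. The cost formula there
requires the sign used here.}), the limiting mean heat and work vanish
for every transition.

\section{Thermodynamic reversibility}
Maroney bases the reversibility statement on two criteria
\cite[Sec.~VI]{Mar09}.

\subsection{Gibbs-von Neumann entropy}
The first asks that the entropy lost by the apparatus equal
$\mean{\Delta Q}/T$. By (\ref{eq:D}) this is the condition $D=0$.

\subsection{Thermodynamic cycles}
The second asks that the process fit into a cycle which starts and
ends in one definite logical state $a$ and which, in the ideal limit,
generates no mean net heat. We use his cycle.

Take any implementation, with excess $D$, and represent $a$ by any
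state of finite mean energy and entropy. Precede the implementation by
the operation that sends $a$ to $\alpha$ with probability $P(\alpha)$.
Follow it by the operation that sends every $\beta$ to $a$. Perform
these two by (ii), each with a fresh bath, and let their excesses be
$D_1$ and $D_2$.

The apparatus returns exactly to its initial state, so the three
entropy changes sum to zero. Adding the three instances of
(\ref{eq:D}) gives
\begin{equation}
\mean{\Delta Q}_{\mathrm{cycle}}=D_1+D+D_2 .
\end{equation}
By (ii), $D_1$ and $D_2$ can be made arbitrarily small. This proves
(iii). By (i), no other way of performing the two added operations
can bring the total below $D$. So the two criteria agree.

\section{Conclusions}
We have proved the generalised Landauer principle from geometric
series, Bayes' rule and $\ln R\leq R-1$. The lower bound also explains
the construction. It shows that an optimal process should keep $R$
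close to $1$, and Equation (\ref{eq:plain}) says that our exchange has
$R=1$ unless it meets the last card of a supply stack.

The statement, the framework and the closing of the cycle are due to
Maroney \cite{Mar09}. We claim no novelty for the proof of the lower
bound \cite{Pie00,Tas00}, whose relative entropy version appears in
\cite{ELV10,RW14}. Turgut \cite{Tur09} gives finer constraints on
individual transitions in a classical setting, and Faist \emph{et al.}
\cite{FDOR15} treat single-shot work costs. We have not addressed
those questions.

The simplification lies in Sections \ref{ss:generic} to \ref{ss:cost}.
The construction in \cite{Mar09} assumes ideal isothermal and adiabatic
processes, and uses a high-temperature approximation for the square
well. Wolpert \cite{Wol15} copies the input, prepares the output
conditionally on the copy, and erases the copy conditionally on the
output. Kolchinsky \cite{Kol23} uses a related nine-step protocol. Our
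two families of stacks are conditioned in the same way as Wolpert's two
stages. His stages, however, rely on ideal quasistatic relaxation. To
realise them as unitary processes one can use chains of swaps
\cite[Sec.~6]{RW14}. One must then choose paths of intermediate states,
bound the dissipation along them, approximate the states that lack
full rank, and control the resulting errors. The present proof needs
none of these steps, and it is the same in finite and infinite
dimensions.

For erasure alone, single permutations on suitably designed baths were
already known. Reeb and Wolf \cite[App.~D]{RW14} use an infinite
reservoir with some formally infinite energies, and Lipka-Bartosik and
Perarnau-Llobet \cite{LP24} use a finite one with exponentially growing
degeneracies. These are the closest precedents for our record stacks.
Taking a sample off a stack and getting back its code length is the
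idea of bits-back coding \cite{HC93,TBB19}. Reversible models of Markov
chains likewise shift symbols in and out of a store \cite{AV12,Ebt21}.
Spreading the height of a stack, so that a change by one is barely
visible, is the device used in coherent state exchange \cite{LTW08}.

What we add is a canonical bath in which supply and record stacks have
matched weights, so that their energy difference is fixed by Bayes'
rule, together with the marked card that makes the process exact. We
have not found this construction in the literature. The bath is highly
engineered and is tailored to the input distribution. Like the atom in
a box, it serves to establish what is possible in principle.

\appendix
\section{One bit logical operations}
As a check, take pure logical states.

\subsection{Reset To Zero}
Let the two inputs be equally likely. Supply cards have weight
$1-\eps$, plain record cards $(1-\eps)/2$, and marked ones $\eps/4$.
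The heat is $kT\ln2$ with probability $1-\eps$, and otherwise
$kT\ln(4/\eps)$. Its mean is $kT\ln2+\eps kT\ln(2/\eps)$, in agreement
with (\ref{eq:excess}) for $C=0$.

\subsection{Unset From Zero}
Let the two outputs be equally likely. Supply cards have weight
$(1-\eps)/2$, plain record cards $1-\eps$, and marked ones $\eps/2$.
The heat is $-kT\ln2$ with probability $1-\eps$, and otherwise
$kT\ln(2/\eps)$. Its mean is $-kT\ln2+\eps kT\ln(4/\eps)$, in agreement
with (\ref{eq:excess}) for $C=\ln2$.

\end{document}
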